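# Sharp error estimates in the mesh size and the regularization parameter for an elliptic optimal control problem with a bilinear state equation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a box-constrained optimal control problem whose control is the reaction coefficient of an elliptic equation on a convex polygon or polyhedron. We determine how the finite element error depends jointly on the mesh size $h$ and the regularization parameter $\alpha$. Under a quadratic growth condition with constant $\kappa$ and an explicit restriction on $h$, the $L^2$-error in the control is at most $C\kappa^{-1}h\alpha^{-1/2}\min\{1,h/\alpha\}^{s-1}$. Here $s=1,\frac32,2$ for cellwise constant, cellwise linear and post-processed controls, respectively. Nothing is assumed about the active set. For a nonnegative, nonzero source and $\alpha$ below a threshold, the growth condition holds automatically with $\kappa$ independent of $\alpha$, and the estimates apply to every discrete stationary point and every $h$. For small $\alpha$ and $h\le c\sqrt\alpha$, all three bounds are attained on uniform meshes of the unit cube by a bounded family of targets.

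## 1. Introduction

This paper concerns the finite element approximation of the problem

$$
\begin{gathered}
\text{minimize }\ \tfrac12\|u-u_d\|^2_{L^2(\Omega)}+\tfrac\alpha2\|q-q_d\|^2_{L^2(\Omega)}\\
\text{subject to }\ -\Delta u+qu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad 0<a\le q\le b .
\end{gathered}\tag{P}
$$

In parameter estimation and in problems with cheap controls, $\alpha$ is small. An error estimate is then informative only if its dependence on $\alpha$ is known.

Kröner and Vexler [15] proved the orders $h$, $h^{3/2}$ and $h^2$ for cellwise constant controls, cellwise linear controls and the post-processing of Meyer and Rösch [16]. They assume that the reduced Hessian is coercive in all directions. For the two higher orders they also assume that the cells meeting the boundary of the active set have total measure $O(h)$. Their estimates hold below an unspecified mesh size, and their constants degenerate as $\alpha\to0$. Casas, Chrysafinos and Mateos [6] treat semilinear state equations under no-gap second-order conditions. Boundary controls and pointwise tracking are treated in [21] and [17]. In these works $\alpha$ is fixed.

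The dependence on $\alpha$ has mainly been studied for linear state equations. The bound $C(h\alpha^{-1}+h^2\alpha^{-3/2})$ for discretized controls is derived in [20]. Estimates that are robust as $\alpha\to0$, with an emphasis on variational discretization and bang-bang solutions, are given in [19, 9]. Bilinear problems with $\alpha=0$ and bang-bang solutions are analyzed in [7].

Our purpose is to find the sharp two-parameter form of the three estimates of [15]. Suppose that a local solution $\bar q$ satisfies the growth condition (2.7) with constant $\kappa$ and radius $\varepsilon$, and that $h\le c\kappa\varepsilon\sqrt\alpha$. We prove that the $L^2$-error in the control is at most $C/\kappa$ times

- $h/\sqrt\alpha$ for cellwise constant controls,
- $\min\{h/\sqrt\alpha,\ h^{3/2}/\alpha\}$ for cellwise linear controls,
- $\min\{h/\sqrt\alpha,\ h^2/\alpha^{3/2}\}$ for post-processed cellwise constant controls.

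The constant $C$ is independent of $h$ and of $\alpha$ in any bounded range. The growth condition follows from the second-order assumption of [15], and no condition on the active set is used. The three orders of [15] are therefore a special case.

In general $\kappa$ and $\varepsilon$ may depend on $\alpha$. We show that $\varepsilon=\infty$ and $\kappa\ge c$ are admissible in two cases:

- the adjoint state is bounded by $\sqrt\alpha/2$, with $f$ of arbitrary sign;
- $f\ge0$, $f\ne0$ and $\alpha$ is below a threshold.

In the second case the estimates hold for every discrete stationary point, with no second-order assumption and no restriction on $h$.

Finally, we prove matching lower bounds on the unit cube for small $\alpha$ and $h\le c\sqrt\alpha$. The targets in these examples depend on $h$ and $\alpha$ but are uniformly bounded. Thus, in the worst case, the two higher-order methods gain nothing over cellwise constants until $h$ falls below $\alpha$. We are not aware of earlier two-sided estimates of this kind for (P).

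Section 2 treats the continuous problem and the growth condition. Section 3 introduces the discretization, and Section 4 contains approximation results for truncated functions. The upper bounds are proved in Section 5 and the lower bounds in Section 6. One technical proof is deferred to the Appendix.

## 2. Optimal control problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polygon or polyhedron. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. The norms of $L^p$, $W^{m,p}$ and $H^{-1}$ are $\|\cdot\|_p$, $\|\cdot\|_{m,p}$ and $\|\cdot\|_{-1}$. For $0<a<b$ put
$$Q_{ad}=\{q\in L^2(\Omega):a\le q\le b\},\qquad Pw=\min\{b,\max\{a,w\}\}.$$
The following assumption is in force throughout.

**Assumption 2.1.** For some $p>d$ and $R\ge1$, the numbers $\|f\|_p$, $\|u_d\|_p$, $\|q_d\|_{2,2}$, $\|q_d\|_{1,\infty}$ and $\alpha>0$ are at most $R$.

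Unless stated otherwise, positive constants $C,c$ depend only on $\Omega,a,b,p,R$ and the shape regularity of the meshes.

Let $L_q=-\Delta+q$ with homogeneous Dirichlet conditions. For $q\in Q_{ad}$ and $v\in H_0^1(\Omega)$,
$$\|v\|_{1,2}\le C\|L_qv\|_{-1},\qquad \|v\|_{2,2}+\|v\|_\infty\le C\|L_qv\|,\qquad \|v\|_{1,\infty}\le C\|L_qv\|_p.\tag{2.1}$$
The second bound is $H^2$-regularity on convex domains [12]. The third follows from the second and the bound $|\nabla_xG(x,y)|\le C|x-y|^{1-d}$ for the Green function $G$ of $-\Delta$ on such domains [10].

For $q\in Q_{ad}$ define the state, the adjoint state and two derived quantities by
$$S(q)=L_q^{-1}f,\quad Z(q)=L_q^{-1}(S(q)-u_d),\quad Y(q)=S(q)Z(q),\quad W(q)=q_d+Y(q)/\alpha .$$
The reduced functional $j(q)=\frac12\|S(q)-u_d\|^2+\frac\alpha2\|q-q_d\|^2$ attains its minimum on $Q_{ad}$. Its derivative is represented by $j'(q)=\alpha(q-W(q))$; see [15, Section 2].

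We call $\bar q$ *stationary* if $\bar q=PW(\bar q)$. Equivalently, $j'(\bar q)(r-\bar q)\ge0$ pointwise a.e. for every $r\in Q_{ad}$. Local solutions are stationary. The values of $S,Z,Y,W$ at $\bar q$ are denoted by $\bar u,\bar z,\bar y,\bar w$.

For $r\in Q_{ad}$ and $w\in L^2(\Omega)$ we set
$$B(r,w)=\tfrac12\|r-w\|^2-\tfrac12\|Pw-w\|^2=\tfrac12\|r-Pw\|^2+(Pw-w,r-Pw).$$
The integrand of the last term is nonnegative.

Given $q,r\in Q_{ad}$, we write $e=r-q$, $\xi=S(r)-S(q)$ and $\zeta=Z(r)-Z(q)$. Subtracting the equations gives
$$L_r\xi=-eS(q),\quad L_q\xi=-eS(r),\quad L_r\zeta=\xi-eZ(q),\quad Y(r)-Y(q)=Z(q)\xi+S(r)\zeta.\tag{2.2}$$

**Lemma 2.2.** *For $q\in Q_{ad}$, the functions $S(q)$, $Z(q)$, $Y(q)$ and $\alpha W(q)$ are bounded by $C$ in $H^2\cap W^{1,\infty}$. For $q,r\in Q_{ad}$,*
$$\|\xi\|_\infty+\|\zeta\|_\infty\le C\|e\|,\tag{2.3}$$
$$\|\xi\|_{1,2}+\|Y(r)-Y(q)\|_{1,2}\le C\|e\|_{-1},\tag{2.4}$$
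$$j(r)-j(q)=(j'(q),e)+\tfrac\alpha2\|e\|^2+\tfrac12\|\xi\|^2-(Z(q)\xi,e),\tag{2.5}$$
$$j(r)-j(q)\le\alpha B(r,W(q))-\alpha B(q,W(q))+C\|e\|_{-1}^2.\tag{2.6}$$

*Proof.* The space $H^2\cap W^{1,\infty}$ is an algebra, and Lipschitz functions are multipliers of $H_0^1$ and $H^{-1}$. Hence (2.1) and (2.2) give the uniform bounds, (2.3) and (2.4). To obtain (2.5), expand the squares and use
$$(S(q)-u_d,\xi)=(Z(q),L_q\xi)=-(Y(q),e)-(Z(q)\xi,e).$$
The first two terms on the right of (2.5) sum to $\alpha B(r,W(q))-\alpha B(q,W(q))$. The other two are at most $C\|e\|_{-1}^2$ by (2.4). ∎

**Assumption 2.3 (Growth condition).** For $\bar q\in Q_{ad}$ put
$$D(r)^2=\alpha\|r-\bar q\|^2+\|S(r)-\bar u\|^2+\|Y(r)-\bar y\|_{1,2}^2 .$$
There are $\kappa\in(0,1]$ and $\varepsilon\in(0,\infty]$ such that
$$j(r)-j(\bar q)\ge\kappa D(r)^2\qquad\text{for all }r\in Q_{ad}\text{ with }\|r-\bar q\|\le\varepsilon.\tag{2.7}$$

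By (2.4), $\sqrt\alpha\|r-\bar q\|\le D(r)\le C\|r-\bar q\|$. For fixed $\alpha$ the assumption is therefore equivalent to ordinary quadratic growth, which holds under the hypotheses of [15] by Theorem 2.24 there. We now give two cases in which $\kappa$ does not depend on $\alpha$. The first is a smallness condition on the adjoint state, in the spirit of [1].

**Proposition 2.4.** *Let $\bar q$ be stationary with $\|\bar z\|_\infty\le\sqrt\alpha/2$, which is the case if $\|\bar u-u_d\|\le c\sqrt\alpha$. Then (2.7) holds with $\varepsilon=\infty$ and $\kappa=c$.*

*Proof.* Take $q=\bar q$ in (2.5). Young's inequality gives $j(r)-j(\bar q)\ge\frac14(\alpha\|e\|^2+\|\xi\|^2)$. By (2.1), (2.2) and (2.4),
$$\|Y(r)-\bar y\|_{1,2}\le C\big(\|\xi\|+\|\bar z\|_\infty\|\nabla\xi\|+\|\zeta\|_{1,2}\big)\le C\big(\|\xi\|+\sqrt\alpha\|e\|\big).\qquad∎$$

The second case involves only the data.

**Assumption 2.5.** We have $f\ge f_0$ for a fixed $f_0\in L^p(\Omega)$ with $f_0\ge0$ and $f_0\ne0$.

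All states are then positive, and the constraints become the linear inequalities $au\le f+\Delta u\le bu$. This convexity of the set of attainable states is known from physical design [2]. The next lemma shows that a small regularization term does not destroy it. The quotient of states used in its proof appears in the analysis of bilinear inverse problems by Ito and Jin [14].

**Lemma 2.6.** *Let Assumption 2.5 hold. For $q,r\in Q_{ad}$ the quotient $\lambda=S(r)/S(q)$ satisfies*
$$c\le\lambda\le C,\qquad\|\lambda-1\|_\infty\le C\|e\|.\tag{2.8}$$
*Moreover, there is $\alpha_0>0$, depending only on $\Omega,b,R,f_0$, such that for $\alpha\le\alpha_0$*
$$j(r)-j(q)\ge(j'(q),\lambda e)+\tfrac14\big(\alpha\|e\|^2+\|\xi\|^2\big).\tag{2.9}$$

*Proof.* We use the 3G inequality
$$G(x,y)G(y,z)\le C\,G(x,z)\big(K(x-y)+K(y-z)\big).$$
It holds with $K(x)=|x|^{-1}$ on bounded Lipschitz domains in $\mathbb R^3$ [8], and with $K(x)=1+\log^+(1/|x|)$ on bounded planar domains [3]. In both cases $K$ is locally square integrable. With $u_0=L_0^{-1}f>0$ we obtain
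$$L_0^{-1}(|v|u_0)\le C\|v\|\,u_0\qquad\text{for all }v\in L^2(\Omega).\tag{2.10}$$

For a.e. $x$, the function $m(t)=(\exp(t\Delta)f)(x)\ge0$ satisfies
$$\int_0^\infty m\,dt=u_0(x),\qquad\int_0^\infty tm\,dt=(L_0^{-1}u_0)(x)\le Cu_0(x).$$
Jensen's inequality gives $(L_b^{-1}f)(x)=\int_0^\infty\exp(-bt)m\,dt\ge\exp(-Cb)u_0(x)$. By the maximum principle, $L_b^{-1}f\le S(q)\le u_0$ and $|\xi|\le L_0^{-1}(|e|u_0)$. Together with (2.10), this proves (2.8).

Since $Z(q)\xi=(\lambda-1)Y(q)$, identity (2.5) can be written as
$$j(r)-j(q)=(j'(q),\lambda e)+\tfrac\alpha2\|e\|^2+\tfrac12\|\xi\|^2-\alpha\big(q-q_d,(\lambda-1)e\big).$$
For every $\tau>0$, (2.8) gives
$$\|\lambda-1\|\le\tau^{-1}\|\xi\|+C\,|\{L_b^{-1}f_0<\tau\}|^{1/2}\|e\|.$$
Because $L_b^{-1}f_0>0$ in $\Omega$, the measure on the right tends to zero with $\tau$. For a small fixed $\tau$, the last term of the identity is thus at most $\frac\alpha4\|e\|^2+C\alpha\tau^{-2}\|\xi\|^2$ in modulus. Choose $\alpha_0$ with $C\alpha_0\tau^{-2}\le\frac14$. ∎

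**Proposition 2.7.** *Let Assumption 2.5 hold and $\alpha\le\alpha_0$. Then (P) has exactly one stationary point $\bar q$, and (2.7) holds with $\varepsilon=\infty$ and $\kappa=c$.*

*Proof.* Let $q=\bar q$ be stationary, $r\in Q_{ad}$, $u=S(r)$ and $E=j(r)-j(\bar q)$. Since $j'(\bar q)e\ge0$ pointwise, Lemma 2.6 yields
$$\|j'(\bar q)e\|_1+\alpha\|e\|^2+\|\xi\|^2\le CE.$$
In particular $\bar q$ is the unique global solution. From $\bar y=\alpha(\bar q-q_d)-j'(\bar q)$ and (2.3) we also get
$$\int_\Omega|\bar ye|\,(|\xi|+|\zeta|)\,dx\le CE.\tag{2.11}$$

It remains to bound the gradient of $Y(r)-\bar y=\bar z\xi+u\zeta$. For Lipschitz $m$ and $v\in H^2\cap H_0^1$ we have the Caccioppoli inequality
$$\|\nabla(mv)\|^2=(\nabla v,\nabla(m^2v))+\|v\nabla m\|^2\le(L_rv,m^2v)+\|v\nabla m\|^2.\tag{2.12}$$
(Weights $m$ built from the adjoint state are also used in [11].) The choice $m=\bar z$, $v=\xi$ gives
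$$\|\nabla(\bar z\xi)\|^2\le-(\bar ye,\bar z\xi)+C\|\xi\|^2\le CE.$$

Testing $L_ru=f$ with $\zeta^2/2$ shows that
$$A:=(L_r\zeta,u\zeta)=\int_\Omega u|\nabla\zeta|^2+\tfrac12(f+ru)\zeta^2\,dx .$$
In particular $\|u\zeta\|^2\le CA$. By (2.2) and (2.11),
$$A=(\xi,u\zeta)-(\bar ye,\lambda\zeta)\le C\|\xi\|A^{1/2}+CE,$$
so $A\le CE$. Finally, (2.12) with $m=\zeta$, $v=u$ gives $\|\nabla(u\zeta)\|^2\le(f,u\zeta^2)+\|u\nabla\zeta\|^2\le CA$. ∎

**Remark 2.8.** The coercivity assumed in [15] can fail in this situation. Fix $f$ as in Assumption 2.5 and $u_d\ge S(a)+1$, so that $\bar z\le-L_b^{-1}1$. For smooth $\phi$ supported in a fixed ball compactly contained in $\Omega$, and $e=-L_{\bar q}\phi/\bar u$,
$$j''(\bar q)(e,e)=\alpha\|e\|^2+\|\phi\|^2+2(\bar z\phi/\bar u,L_{\bar q}\phi)\le C\alpha\|\phi\|_{2,2}^2+C\|\phi\|^2-c\|\nabla\phi\|^2,$$
with constants depending also on $f$ and the ball. For a fixed, sufficiently oscillatory $\phi$ this is negative for all small $\alpha$.

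## 3. Discretization

Let $\mathcal T_h$ belong to a shape-regular family of conforming meshes of $\Omega$ by simplices, quadrilaterals or hexahedra. In the last two cases the reference maps satisfy the usual regularity conditions. The largest cell diameter is $h$. Quasi-uniformity is not required.

Let $Q_{h,0}$ be the space of cellwise constants, with $L^2$-projection $\pi_h$. Let $Q_{h,1}$ be the space of continuous cellwise (bi-/tri-)linear functions, with nodal basis $(\phi_i)$ and nodal interpolation $I_h$. We also use Carstensen's operator [5],
$$\Pi_hv=\sum_i\frac{(v,\phi_i)}{(1,\phi_i)}\phi_i .$$
Both $\pi_h$ and $\Pi_h$ are self-adjoint and preserve $Q_{ad}$. We have the standard estimates
$$\|v-I_hv\|+h\|\nabla(v-I_hv)\|\le Ch^2\|v\|_{2,2},\qquad\|v-\pi_hv\|+\|v-\Pi_hv\|\le Ch\|\nabla v\|,$$
and hence, by duality,
$$\|v-\Pi_hv\|_{-1}\le Ch\|v\|,\qquad\|v-\pi_hv\|_{-1}\le Ch\|v-\pi_hv\|.\tag{3.1}$$

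Replacing $L_q^{-1}$ by its Galerkin approximation in $V_h=Q_{h,1}\cap H_0^1(\Omega)$ defines $S_h,Z_h,Y_h,W_h$ and $j_h$. Then $j_h'(q)=\alpha(q-W_h(q))$. The discrete problem is to minimize $j_h$ over $Q_{ad,h}=Q_{ad}\cap Q_h$, where $Q_h$ is $Q_{h,0}$ or $Q_{h,1}$.

A *discrete stationary point* is a control $q_h$ that equals the $L^2$-projection of $W_h(q_h)$ onto $Q_{ad,h}$. Discrete local solutions have this property. For $Q_h=Q_{h,0}$ it reads $q_h=P\pi_hW_h(q_h)$, and the post-processed control is
$$\tilde q_h=P\big(I_hq_d+Y_h(q_h)/\alpha\big).$$

**Lemma 3.1.** *For $q,r\in Q_{ad}$,*
$$\|S(q)-S_h(q)\|+\|Y(q)-Y_h(q)\|\le Ch^2,\qquad|(j-j_h)(q)-(j-j_h)(r)|\le Ch^2\|q-r\|.$$

*Proof.* By the Céa and Aubin–Nitsche lemmas, the errors $e_u=S_h(q)-S(q)$ and $e_z=Z_h(q)-Z(q)$ are at most $Ch$ in $H^1$ and $Ch^2$ in $L^2$. We have $Y_h(q)-Y(q)=Z(q)e_u+S(q)e_z+e_ue_z$ and $\|e_ue_z\|\le\|e_u\|_4\|e_z\|_4\le Ch^2$. This proves the first estimate. The second follows by integrating $(j-j_h)'=Y_h-Y$ along the segment from $r$ to $q$. ∎

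Our rates are expressed through
$$\delta_s=h\min\{1,h/\alpha\}^{s-1},\qquad s\in\{1,\tfrac32,2\}.$$
Clearly $\delta_2\le\delta_{3/2}\le\delta_1=h$. Distinguishing the cases $h\ge\alpha$ and $h\le\alpha$, and using $\alpha\le R$, we find for $q,r\in Q_{ad}$
$$h^2+\sqrt\alpha\min\{1,h^2/\alpha\}\le C\delta_2,\qquad h^2\|q-r\|\le C\delta_2\big(\delta_2+\sqrt\alpha\|q-r\|\big).\tag{3.2}$$

## 4. Auxiliary estimates

### 4.1. Oscillation near a level set

For $w\in H^2(\Omega)\subset C(\bar\Omega)$ and $x\in\Omega$, consider the interval
$$\mathcal I(x)=\{w(y):y\in\bar\Omega,\ |y-x|\le2h\}.$$
For $t\in\mathbb R$, let $\omega_t(x)$ be the length of $\mathcal I(x)$ if $t\in\mathcal I(x)$, and zero otherwise. The following lemma replaces any assumption on the active set. It reflects the known regularity of truncated Sobolev functions [4, 18].

**Lemma 4.1.** *For all $t\in\mathbb R$ and $\varphi\in H^1(\Omega)$,*
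$$(\omega_t,|\varphi|)\le Ch^2\|w\|_{2,2}\|\varphi\|_{1,2},\qquad\|\omega_t\|^2\le Ch^3\|w\|_{2,2}^2 .$$

*Proof.* Extend $w$ and $\varphi$ to compactly supported functions on $\mathbb R^d$ with comparable norms, and put
$$\rho(x)=\sup_{|y|\le2h}|w(x+y)-w(x)-\nabla w(x)\cdot y|.$$
Let $\mathbb B_x$ be the ball of radius $2h$ about $x$, and let $m(x)$ be the mean of $\nabla w$ over it. As $d\le3$, the scaled Sobolev and Poincaré inequalities give
$$\rho(x)\le Ch^{2-d/2}\|\nabla^2w\|_{L^2(\mathbb B_x)}+2h|\nabla w(x)-m(x)|.$$
Squaring and integrating yields $\|\rho\|\le Ch^2\|w\|_{2,2}$.

If $t\in\mathcal I(x)$, then $|w-t|\le2h|\nabla w|+\rho$ and $\omega_t\le4h|\nabla w|+2\rho$ at $x$. Comparing $\rho$ with $h|\nabla w|$ gives
$$\omega_t\le6\rho+6h|\nabla w|\mathbf 1_M,\qquad M=\{|w-t|\le3h|\nabla w|\}.\tag{4.1}$$

For $\eta>0$ let $N=((w-t)^2+h^2|\nabla w|^2+\eta^2)^{1/2}$ and $X=(w-t)\nabla w/N$. The field $X$ is a smooth, globally Lipschitz function of $(w,\nabla w)$ and has compact support. Hence $X\in H^1(\mathbb R^d)^d$. Moreover $|X|\le|\nabla w|$ and
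$$
\begin{aligned}
\operatorname{div}X&=\frac{|\nabla w|^2(h^2|\nabla w|^2+\eta^2)}{N^3}+\frac{w-t}{N}\Big(\Delta w-\frac{h^2\,\nabla w\cdot\nabla^2w\,\nabla w}{N^2}\Big)\\
&\ge\frac{h^2|\nabla w|^4}{N^3}-C|\nabla^2w|.
\end{aligned}
$$
Multiply by $|\varphi|$, integrate by parts and let $\eta\to0$. On $M$ the limit of $N^2$ is at most $10h^2|\nabla w|^2$, so Fatou's lemma gives
$$\int_M|\nabla w||\varphi|\,dx\le Ch\|w\|_{2,2}\|\varphi\|_{1,2}.\tag{4.2}$$
The first assertion follows from (4.1) and (4.2). For the second, square (4.1) and use (4.2) with $\varphi=|\nabla w|$. ∎

### 4.2. Approximation of truncated functions

From now on $s=1$ if $Q_h=Q_{h,0}$, and $s=\frac32$ if $Q_h=Q_{h,1}$. We put $g(w)=Pw-P\pi_hw$.

**Lemma 4.2.** *Let $w$ be a convex combination of functions $W(q)$ with $q\in Q_{ad}$. Then there is $r_h\in Q_{ad,h}$ with*
$$\alpha B(r_h,w)+\|r_h-Pw\|_{-1}^2\le C\delta_s^2.\tag{4.3}$$
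*Furthermore,*
$$\|g(w)\|\le Ch/\sqrt\alpha,\qquad\|g(w)\|_{-1}\le Ch^2/\alpha.\tag{4.4}$$

*Proof.* By Lemma 2.2, $\|w\|_{2,2}\le C/\alpha$. Let $r$ be any of the functions $\pi_hPw$, $\Pi_hPw$, $I_hPw$ and $P\pi_hw$. Then $r(x)\in P(\mathcal I(x))$, and the integrand of $B(r,w)$ is
$$\beta(x)=\int_{Pw(x)}^{r(x)}(t-w(x))\,dt .$$
Every $t$ strictly between $Pw(x)$ and $r(x)$ lies in $(a,b)\cap\mathcal I(x)$, so $|t-w(x)|\le\omega_t(x)$. Lemma 4.1 with $\varphi=1$ yields
$$B(r,w)\le\int_a^b\|\omega_t\|_1\,dt\le Ch^2/\alpha .$$
This proves the first bound in (4.4). Together with (3.1), it also proves (4.3) for $s=1$ with $r_h=\pi_hPw$, and for $s=\frac32$ and $h\ge\alpha$ with $r_h=\Pi_hPw$.

Now let $\omega=\omega_a+\omega_b$ and $r=I_hPw$. Where $\omega(x)=0$, the map $P$ is constant or the identity on $\mathcal I(x)$. Elsewhere the length of $\mathcal I(x)$ is at most $\omega(x)$. Consequently,
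$$\beta\le|I_hw-w|^2+\omega^2,\qquad|r-Pw|\le|I_hw-w|+\omega,\qquad|\pi_hPw-P\pi_hw|\le\omega .$$
By Lemma 4.1, the first two inequalities give $B(r,w)\le Ch^3/\alpha^2$ and $\|r-Pw\|_{-1}\le Ch^2/\alpha$. This is (4.3) for $s=\frac32$ and $h\le\alpha$. The third inequality, together with $\|Pw-\pi_hPw\|_{-1}\le Ch^2\|\nabla w\|$, gives the second bound in (4.4). ∎

## 5. Error estimates

As in [15], we associate discrete solutions with $\bar q$ through the localized problem
$$\min\{j_h(q_h):q_h\in Q_{ad,h},\ \|q_h-\bar q\|\le\varepsilon\}.\tag{5.1}$$
For $\varepsilon=\infty$ this is the discrete problem itself, and the restriction on $h$ below is void.

### 5.1. Cellwise constant and cellwise linear discretization

**Theorem 5.1.** *Let $\bar q$ satisfy Assumption 2.3, and let $h\le c\kappa\varepsilon\sqrt\alpha$ with $c$ sufficiently small. Then (5.1) has a solution. Every solution $\bar q_h$ is a discrete local solution and satisfies*
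$$\sqrt\alpha\,\|\bar q-\bar q_h\|+\|\bar u-S_h(\bar q_h)\|\le\frac C\kappa\,\delta_s,\tag{5.2}$$
*where $s=1$ for $Q_h=Q_{h,0}$ and $s=\frac32$ for $Q_h=Q_{h,1}$.*

*Proof.* By (2.7), $\bar q$ is a local solution, so $\bar q=P\bar w$. Take $r_h$ from Lemma 4.2 for $w=\bar w$. Then $\sqrt\alpha\|r_h-\bar q\|\le C\delta_s$, so the compact feasible set of (5.1) contains $r_h$. By (2.6), $j(r_h)-j(\bar q)\le C\delta_s^2$. Since $j_h(\bar q_h)\le j_h(r_h)$, Lemma 3.1 and (3.2) give
$$\kappa D(\bar q_h)^2\le j(\bar q_h)-j(\bar q)\le C\delta_s^2+Ch^2\|\bar q_h-r_h\|\le C\delta_s^2+C\delta_sD(\bar q_h).$$
Hence
$$D(\bar q_h)\le C\delta_s/\kappa.\tag{5.3}$$
In particular $\|\bar q_h-\bar q\|\le\varepsilon/2$, so $\bar q_h$ is a discrete local solution. Estimate (5.2) follows from (5.3), Lemma 3.1 and (3.2). ∎

### 5.2. Post-processing strategy

**Theorem 5.2.** *In the situation of Theorem 5.1 with $Q_h=Q_{h,0}$, the control $\tilde q_h$ obtained by post-processing $\bar q_h$ satisfies*
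$$\sqrt\alpha\,\|\bar q-\tilde q_h\|+\|\bar u-S_h(\bar q_h)\|+\|\bar y-Y(\bar q_h)\|_{1,2}\le\frac C\kappa\,\delta_2.\tag{5.4}$$

*Proof.* Put $\hat w=W(\bar q_h)$, $\hat q=P\hat w$ and $q^*=P\pi_h\bar w$. Lemma 3.1 gives $\|W_h(\bar q_h)-\hat w\|\le Ch^2/\alpha$. Since $\bar q_h=P\pi_hW_h(\bar q_h)$, it follows that
$$\|\tilde q_h-\hat q\|+\|\bar q_h-P\pi_h\hat w\|\le C\min\{1,h^2/\alpha\}\le C\delta_2/\sqrt\alpha.\tag{5.5}$$
With (4.4) we obtain
$$\|\hat q-\bar q_h\|+\|\bar q-q^*\|\le\frac{Ch}{\sqrt\alpha},\qquad\|\hat q-\bar q_h\|_{-1}+\|\bar q-q^*\|_{-1}\le\frac{Ch^2}{\alpha}.\tag{5.6}$$
Thus $\hat q$ and $q^*$ lie within distance $\varepsilon$ of $\bar q$. Minimality and Lemma 3.1 imply, with $c_0=1$,
$$j(\bar q_h)-j(q^*)\le Ch^2\|\bar q_h-q^*\|\qquad\text{if }h\le c_0\alpha.\tag{5.7}$$
The rest of the proof uses only that $\bar q_h$ is a discrete stationary point satisfying (5.3), and (5.7) for some fixed $c_0\in(0,1]$.

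If $h>c_0\alpha$, then $h\le C\delta_2$, and (5.4) follows from (5.3), (5.5), (5.6) and Lemma 3.1. So let $h\le c_0\alpha$, in which case $\delta_2=h^2/\alpha$. Define
$$\Psi(w)=\min_{r_h\in Q_{ad,h}}B(r_h,w)=\tfrac12\operatorname{dist}(w,Q_{ad,h})^2-\tfrac12\operatorname{dist}(w,Q_{ad})^2 .$$
The minimum is attained at $P\pi_hw$. The gradient of half the squared distance to a closed convex set is the identity minus the projection. Hence $\Psi$ is continuously differentiable on $L^2(\Omega)$ with gradient $g$.

Applying (2.6) at $\bar q$ and at $\bar q_h$, and using (5.6), we get
$$j(q^*)-j(\bar q)\le\alpha\Psi(\bar w)+C\delta_2^2,\qquad j(\hat q)-j(\bar q_h)\le-\alpha\Psi(\hat w)+C\delta_2^2.\tag{5.8}$$
The two terms involving $\Psi$ nearly cancel. Put $H=\|\bar y-Y(\bar q_h)\|_{1,2}$. Since $\alpha(\bar w-\hat w)=\bar y-Y(\bar q_h)\in H_0^1(\Omega)$, estimate (4.4) gives
$$\alpha\Psi(\bar w)-\alpha\Psi(\hat w)=\int_0^1\big(g(t\bar w+(1-t)\hat w),\,\bar y-Y(\bar q_h)\big)\,dt\le C\delta_2H.$$
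Moreover,
$$h^2\|\bar q_h-q^*\|\le h^2\|W_h(\bar q_h)-\bar w\|\le C\delta_2^2+\delta_2H .$$
By (2.4) and (5.6), $H\le D(\hat q)+C\delta_2$. Adding (5.7) and the two inequalities (5.8), we arrive at
$$\kappa D(\hat q)^2\le j(\hat q)-j(\bar q)\le C\delta_2^2+C\delta_2D(\hat q).$$
Hence $D(\hat q)\le C\delta_2/\kappa$. Now (5.5) gives the bound for the control. The other two bounds follow from (2.4), (5.6) and Lemma 3.1. ∎

### 5.3. Nonnegative sources

**Theorem 5.3.** *Let Assumption 2.5 hold, let $\alpha\le\alpha_0$, and let $\bar q$ be the solution of (P). Then for every $h$, every discrete stationary point $\bar q_h$ satisfies*
$$
\begin{aligned}
\|\bar q-\bar q_h\|&\le C\,\frac h{\sqrt\alpha}&&\text{if }Q_h=Q_{h,0},\\
\|\bar q-\bar q_h\|&\le C\min\Big\{\frac h{\sqrt\alpha},\frac{h^{3/2}}\alpha\Big\}&&\text{if }Q_h=Q_{h,1},\\
\|\bar q-\tilde q_h\|&\le C\min\Big\{\frac h{\sqrt\alpha},\frac{h^2}{\alpha^{3/2}}\Big\}&&\text{if }Q_h=Q_{h,0}.
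\end{aligned}
$$
*More precisely, (5.2) and, for $Q_h=Q_{h,0}$, (5.4) hold with $C$ in place of $C/\kappa$.*

*Proof.* By Proposition 2.7, the growth condition holds with $\varepsilon=\infty$ and $\kappa=c$. It therefore suffices to verify (5.3) and (5.7) for discrete stationary points.

*Proof of (5.3).* Let $q\in Q_{ad}$ and $w=W(q)$. Since $(Pw-w)(Pw-\bar q)\le0$, we have pointwise
$$(q-w)(q-\bar q)\le|q-Pw||q-\bar q|+(Pw-w)(q-Pw).$$
Both terms on the right are nonnegative. Insert this into (2.9) with $r=\bar q$. Using $0<\lambda\le C$ and Young's inequality, we obtain
$$j(q)-j(\bar q)\le C\alpha B(q,W(q)).\tag{5.9}$$

Take $r_h$ from Lemma 4.2 for $\hat w=W(\bar q_h)$, and let $w_h=W_h(\bar q_h)$. As $\bar q_h$ is the projection of $w_h$ onto $Q_{ad,h}$,
$$\|\bar q_h-w_h\|^2+\|\bar q_h-r_h\|^2\le\|r_h-w_h\|^2 .$$
This is equivalent to
$$\alpha B(\bar q_h,\hat w)+\tfrac\alpha2\|\bar q_h-r_h\|^2\le\alpha B(r_h,\hat w)+\alpha(w_h-\hat w,\bar q_h-r_h).$$
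The right side is at most $C\delta_s^2+Ch^2\|\bar q_h-r_h\|$. By (3.2) and Young's inequality, $\alpha B(\bar q_h,\hat w)\le C\delta_s^2$. Now (5.9) and (2.7) give (5.3).

*Proof of (5.7).* Let $Q_h=Q_{h,0}$, $e=q^*-\bar q_h$ and $\lambda=S(q^*)/S(\bar q_h)$. Split
$$j'(\bar q_h)=\alpha(\bar q_h-\pi_hw_h)+\alpha\pi_h(w_h-\hat w)+\alpha(\pi_h\hat w-\hat w).$$
The product of the first term with $e$ is pointwise nonnegative. The second term has norm at most $Ch^2$. The third is orthogonal to $e$ and has norm at most $Ch$. By (2.8),
$$(j'(\bar q_h),\lambda e)\ge-Ch^2\|e\|-Ch\|\lambda-1\|_\infty\|e\|\ge-Ch^2\|e\|-Ch\|e\|^2 .$$
For $h\le c_0\alpha$ with $c_0$ small, the last term is absorbed by the term $\frac\alpha4\|e\|^2$ in (2.9). This proves (5.7). ∎

**Remark 5.4.** In Hinze's variational discretization [13], $Q_{ad,h}$ is replaced by $Q_{ad}$ in (5.1). A minimizer $q$ then satisfies $\kappa\alpha\|q-\bar q\|^2\le Ch^2\|q-\bar q\|$, so its error is at most $Ch^2/(\kappa\alpha)$. For fixed $\alpha$ this is the same order as for post-processing. The next section shows that for $h\le\alpha$ the error of post-processing can be larger by a factor of order $\alpha^{-1/2}$.

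## 6. An example attaining the bounds

**Theorem 6.1.** *Let $\Omega=(0,1)^d$, $a=1$, $b=2$, $f=1$ and $q_d=2$. Let $\mathcal T_h$ consist of cubes of side $k=2^{-n}$. There are $R,c_1,c_2>0$, depending only on $d$, with the following property. Whenever $\alpha\le c_1$ and $h^2\le c_1\alpha$, there is a target with $\|u_d\|_\infty\le R$ such that Theorem 5.3 applies and*
$$\operatorname{dist}(\bar q,Q_{h,0})\ge c_2\frac{\delta_1}{\sqrt\alpha},\qquad\operatorname{dist}(\bar q,Q_{h,1})\ge c_2\frac{\delta_{3/2}}{\sqrt\alpha},\qquad\|\bar q-\tilde q_h\|\ge c_2\frac{\delta_2}{\sqrt\alpha}.$$
*The distances are taken in $L^2(\Omega)$. The last bound holds for every cellwise constant discrete stationary point.*

The optimal control will have many kinks. Those at the upper bound lie on cell faces, and those at the lower bound lie in the middle of cells. Averaging before truncating then produces a bias of one sign, which the discrete solution has to compensate on a thin inactive set.

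### 6.1. Construction

Let $\tau\in(0,\frac1{16}]$ be a small number, to be fixed later. The constants $C,c$ below do not depend on $\tau$. Choose a power of two $\ell$ with
$$\tfrac\tau2\min\{1,\alpha/h\}<\ell\le\tau\min\{1,\alpha/h\}.$$
Since $\alpha/\ell\ge h/\tau$, there is $\sigma\in(\mathbb N+\frac12)k$ with $\alpha\le\sigma\ell\le2\alpha$. Put $\theta=\sigma/\ell$ and $\mu=h^2/\alpha$. Then
$$h\le\tau\sigma,\qquad\mu\le\theta\le8c_1\tau^{-2},\qquad\delta_2\le\mu,\qquad\tfrac\tau2\delta_2\le\mu\ell.\tag{6.1}$$
We take $c_1$ so small that $\theta\le\frac18$. In particular $\ell/2$ is a multiple of $k$.

Fix a smooth function $\Theta$ with $\Theta(t+1)=-\Theta(t)$, $\Theta(t)=t$ for $|t|\le\frac14$, and $\Theta\ge\frac14$ on $[\frac14,\frac34]$. Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $[\frac18,\frac78]^d$. Define
$$\bar w=2+\theta^{-1}\chi\,\Theta(x_1/\ell),\quad\bar q=P\bar w,\quad\bar u=S(\bar q),\quad\bar z=\frac{\alpha(\bar w-2)}{\bar u},\quad u_d=\bar u-L_{\bar q}\bar z .$$
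The functions $\bar u$, $\nabla\bar u$ and $\Delta\bar u$ are uniformly bounded, and $\bar u\ge L_2^{-1}1\ge c$ on the support of $\chi$. Since $\alpha/\theta\le\ell^2$, the quotient rule gives
$$\|\bar z\|_{1,\infty}\le C\ell,\qquad\|\Delta\bar z\|_\infty\le C,\tag{6.2}$$
with $C$ depending only on $d$. This determines $R$.

By construction $Z(\bar q)=\bar z$ and $W(\bar q)=\bar w$, so $\bar q$ is stationary. We take $c_1\le\alpha_0$, so that $\bar q$ is the solution of (P).

The box $\Omega'=(\frac14-\frac\ell2,\frac34+\frac\ell2)\times(\frac14,\frac34)^{d-1}$ is a union of cells. It consists of slabs of width $\ell$ centred on planes $x_1\in\ell\mathbb Z$. In each slab let $t$ be the suitably oriented signed distance from the central plane. Then
$$\bar w=2+\frac t\sigma\ \text{ for }|t|\le\frac\ell4,\qquad|\bar w-2|\ge\frac{|t|}{2\sigma}\ \text{ and }\ \bar q=P\Big(2+\frac t\sigma\Big)\ \text{ for }|t|\le\frac\ell2.\tag{6.3}$$
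The kink at $t=0$ lies on cell faces. The kink at $t=-\sigma$ bisects a layer of cells, which we call *cut cells*.

### 6.2. Proof of Theorem 6.1

The cells of $\Omega'$ contained in $\{-\sigma\le t\le0\}$ have total measure at least $c\theta$. On each of them, the root mean square distance of $\bar q$ from the constants is at least $ck/\sigma$. The cut cells have total measure at least $ck/\ell$. On each of them, the root mean square distance of $\bar q$ from functions affine in $x_1$ is at least $ck/\sigma$. Hence
$$\operatorname{dist}(\bar q,Q_{h,0})\ge\frac{ck}{\sqrt{\sigma\ell}}\ge\frac{ch}{\sqrt\alpha},\qquad\operatorname{dist}(\bar q,Q_{h,1})\ge\frac{ck}{\sqrt{\sigma\ell}}\sqrt{\frac k\sigma}\ge c\sqrt\tau\,\frac{\delta_{3/2}}{\sqrt\alpha}.$$

Now let $q_h$ be a cellwise constant discrete stationary point. We use (2.2) with $q=\bar q$ and $r=q_h$, and write $u=S(q_h)$, $q^*=P\pi_h\bar w$ and $g=\bar q-q^*$. Put
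$$v=W(q_h)-\bar w,\qquad\hat e=P(\bar w+v)-\bar q,\qquad\eta=\pi_h(W_h(q_h)-\bar w)-v .$$
Then $q_h=P(\pi_h\bar w+v+\eta)$. Theorem 5.3, Lemma 3.1 and (5.5) give
$$\|\xi\|+\alpha\|v\|_{1,2}\le C\delta_2,\qquad\|\eta\|\le C\mu+Ch\|\nabla v\|\le C\mu,\qquad\|\hat e\|\le\|\bar q-\tilde q_h\|+C\mu.\tag{6.4}$$
By (6.1), $\sigma\delta_2/\alpha\le4\mu/\tau$. Therefore
$$T:=\big(\|\hat e\|^2+\sigma^2\|\nabla v\|^2+\|\eta\|^2\big)^{1/2}\le\|\bar q-\tilde q_h\|+C\mu/\tau.\tag{6.5}$$
The next lemma is proved in the Appendix.

**Lemma 6.2.** *For sufficiently small $\tau$,*
$$\|q_h-q^*\|_{L^1(\Omega')}+\alpha\|v\|_{L^1(\Omega')}\le C(\sqrt\theta\,T+T^2)+C(\ell+\theta)\mu .$$

We bound the left side from below using an oscillating test function, as in homogenization. Fix $0\le\varphi\in C_c^\infty((\frac14,\frac34)^d)$ with $\varphi=1$ on $[\frac38,\frac58]^d$. On $\Omega'$, the control $\bar q$ is a $2\ell$-periodic function of $x_1$. Denote its mean by $\langle\bar q\rangle$, and let $\gamma$ be the periodic solution of $\gamma''=\bar q-\langle\bar q\rangle$ with mean zero. Then $|\gamma|+|\gamma'|\le C\ell$. The functions $\varphi_\ell=(1+\gamma)\varphi$ and $\psi=-\Delta\varphi+\langle\bar q\rangle\varphi$ therefore satisfy
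$$\|L_{\bar q}\varphi_\ell-\psi\|_\infty\le C\ell .$$

By (2.2),
$$-(e,u\varphi_\ell)=(\xi,L_{\bar q}\varphi_\ell)=(\zeta,L_{q_h}\psi)+(e,\bar z\psi)+(\xi,L_{\bar q}\varphi_\ell-\psi).$$
Here $e=(q_h-q^*)-g$ and $u\zeta=\alpha v-\bar z\xi$, with $u\ge c$ on $\Omega'$. Moreover $\|\xi\|\le C\mu$, and $|(g,\bar z\psi)|\le C\ell\mu$ by (4.4) and (6.2). It follows that
$$(g,u\varphi_\ell)\le C\|q_h-q^*\|_{L^1(\Omega')}+C\alpha\|v\|_{L^1(\Omega')}+C\ell\mu.\tag{6.6}$$

On the other hand, $g=(\pi_h\bar q-q^*)+(\bar q-\pi_h\bar q)$. By (6.3), the first summand equals $k/(8\sigma)$ on cut cells and vanishes on all other cells of $\Omega'$. By (3.1) and (4.4), the second has $H^{-1}$-norm at most $Ch\|g\|\le C\sqrt\alpha\,\mu$. For small $\tau$, the function $u\varphi_\ell$ is nonnegative, bounded in $H_0^1$, and at least $c$ on $[\frac38,\frac58]^d$. Hence
$$(g,u\varphi_\ell)\ge c\,\frac k\sigma\,\frac k\ell-C\sqrt\alpha\,\mu\ge(c-C\sqrt\alpha)\mu .$$

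Combining this with (6.6) and Lemma 6.2 gives
$$c\mu\le C(\sqrt\theta\,T+T^2)+C(\tau+\theta+\sqrt\alpha)\mu .$$
Fix $\tau$ small, and then $c_1$ small, so that the last term is absorbed on the left. Since $\mu\le\theta$, we obtain $T\ge c\mu/\sqrt\theta$. Decreasing $c_1$ further makes $\sqrt\theta/\tau$ so small that (6.5) and (6.1) yield
$$\|\bar q-\tilde q_h\|\ge\frac{c\mu}{\sqrt\theta}\ge\frac{c\mu\ell}{\sqrt\alpha}\ge c\tau\frac{\delta_2}{\sqrt\alpha}.\qquad∎$$

## 7. Appendix

*Proof of Lemma 6.2.* The box $\Omega'$ is a union of segments $I=\{|t|<\ell/2\}$ parallel to the $x_1$-axis. Their midpoints form a set $\Gamma$ of $(d-1)$-dimensional measure at most $C/\ell$. On almost every segment $v\in H^1(I)$, and we put
$$v_0=v|_{t=0},\qquad\nu=\min\{|v_0|,1/\theta\},\qquad m=\sigma\|\partial_1v\|_{L^2(I)}^2,$$
$$T_I^2=\|\hat e\|_{L^2(I)}^2+\sigma m+\|\eta\|_{L^2(I)}^2,\qquad A_I=\sqrt\sigma\,T_I+T_I^2 .$$
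Then $\sigma(\sqrt m+m)\le A_I$. The Cauchy–Schwarz inequality gives
$$|v(t)-v_0|\le\sqrt{m|t|/\sigma},\qquad\int_\Gamma A_I\le C(\sqrt\theta\,T+T^2).\tag{7.1}$$

*Step 1: $\sigma\nu\le CA_I$.* Suppose first that $\nu\le8$. For $-\frac34\sigma<t<-\frac14\sigma$ we have $\frac54<\bar w<\frac74$, and thus
$$|\hat e|\ge\min\{|v|,\tfrac14\}\ge\nu/32-\sqrt m .$$
Integration over this interval proves the claim. If $m\ge\nu$, the claim is immediate.

There remains the case $\nu>8$ and $m<\nu$. On the interval $|t|\le\nu\sigma/4\le\ell/4$ we have $|v-v_0|\le\nu/2$ and $|\bar w-2|\le\nu/4$. Hence $\bar w+v-2$ has the sign of $v_0$ and modulus at least $\nu/4>2$. So $P(\bar w+v)$ is identically $1$ or identically $2$ on this interval. By (6.3), $\bar q$ takes each of these two values on a subinterval of length at least $\sigma\nu/8$. Therefore $\|\hat e\|_{L^2(I)}^2\ge\sigma\nu/8$.

*Step 2: $\|q_h-q^*\|_{L^1(I)}\le CA_I$.* For $|t|\le12\sigma$,
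$$|q_h-q^*|\le\min\{1,|v+\eta|\}\le\nu+\sqrt{12m}+|\eta|.$$
By Step 1, this part of $I$ contributes at most $CA_I$. Since $|q_h-q^*|\le1$, the set where $|\eta|>1$ contributes at most $\|\eta\|_{L^2(I)}^2$.

For small $\tau$ we have $|\pi_h\bar w-\bar w|\le Ck/\sigma\le1$ on $\Omega'$. At a point where $|\eta|\le1$ and $q_h\ne q^*$, (6.3) therefore gives
$$\frac{|t|}{2\sigma}-2\le\operatorname{dist}(\pi_h\bar w,[1,2])\le|v+\eta|\le|v_0|+\frac{|t|}{4\sigma}+m+1 .$$
Thus $|t|\le\sigma(12+4|v_0|+4m)$. The points of this kind with $|t|>12\sigma$ fill a length of at most
$$\min\{\ell,\,8\sigma(|v_0|+m)\}\le8\sigma(\nu+m)\le CA_I .$$

*Step 3: the bound for $v$.* We have $|v_0|\le\nu+\theta v_0^2$, $\ell v_0^2\le C\|v\|_{H^1(I)}^2$ and $\alpha\ell\le\sigma$. Hence
$$\alpha\|v\|_{L^1(I)}\le\sigma\nu+C\alpha\theta\|v\|_{H^1(I)}^2+\alpha\ell\|\partial_1v\|_{L^1(I)} .$$
By (6.4), the integral over $\Gamma$ of the last two terms is at most $C\theta\delta_2^2/\alpha+C\ell\delta_2\le C(\theta+\ell)\mu$. Integrating Steps 1 and 2 over $\Gamma$ and using (7.1) completes the proof. ∎
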